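# Exact dominance cutoffs for estimating a multivariate normal mean with a bounded signal to noise ratio

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_k$ be independent, and let $\theta$ be estimated under the loss $\|d-\theta\|^2/\sigma^2$, given that $\|\theta\|/\sigma\le m$. Kortbi and Marchand (2012) proved that the boundary uniform Bayes estimator $\delta_{BU}$ dominates both $X$ and the maximum likelihood estimator $\delta_{\rm mle}$ if $m\le\sqrt p$ and $p\ge2$. We find the exact range of both dominance properties for all $p,k\ge1$. They hold if and only if $m\le m_{UB}$ and $m\le m_{\rm mle}$, respectively, where each cutoff is the unique root of an explicit equation and $\sqrt p<m_{\rm mle}<m_{UB}$. We determine both cutoffs asymptotically as $p\to\infty$, uniformly in $k$. They can be of much larger order than $\sqrt p$: for fixed $k$, $m_{UB}\sim p/\sqrt k$ and $m_{\rm mle}\sim p/\sqrt{2\log p}$. We also characterize the fully uniform priors whose Bayes estimators dominate $X$ for every $m$. These results settle a conjecture and an open question of Kortbi and Marchand.

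## 1. Introduction

### 1.1 The model

We observe
$$X\sim N_p(\theta,\sigma^2I_p),\qquad S^2\sim\sigma^2\chi^2_k,\qquad\text{independent},$$
where $p,k\ge1$. The mean is estimated under the loss $\|d-\theta\|^2/\sigma^2$ on the parameter space
$$\Theta(m)=\{(\theta,\sigma):\ \lambda=\|\theta\|/\sigma\le m\},$$
with $m>0$ known. Dominance always refers to this space. Throughout,
$$n=p+k,\qquad V=\frac{\|X\|^2}{\|X\|^2+S^2}.$$

### 1.2 The estimators and previous findings

The estimators to be improved are $\delta_{UB}=X$ and the maximum likelihood estimator $\delta_{\rm mle}$. We compare them with two kinds of generalized Bayes estimators.

- The boundary uniform estimator $\delta_{BU}$ takes $\theta|\sigma$ uniform on the sphere of radius $m\sigma$, with measure $d\sigma/\sigma$ for $\sigma$.
- The fully uniform estimator $\delta_{U,l}$, for $l<n$, takes $\theta|\sigma$ uniform on the ball of radius $m\sigma$, with measure $\sigma^{l-1}d\sigma$.

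For known $\sigma$, Marchand and Perron (2001) showed that the boundary uniform estimator dominates the maximum likelihood estimator when $m\le\sqrt p$. Fourdrinier and Marchand (2010) used sign change arguments to obtain a necessary and sufficient cutoff, asymptotic to $\sqrt{2p}$. Their result is the model for our Theorem 3.2. Hartigan (2004) showed, also for known $\sigma$, that the Bayes estimator for the uniform prior on a convex set improves on $X$.

For unknown $\sigma$ and $p=1$, Kubokawa (2005) obtained improvements on $X$, among them $\delta_{BU}$ for $m\le1$ and fully uniform estimators for all $m$. Kortbi and Marchand (2012) proved that $\delta_{BU}$ dominates both $X$ and $\delta_{\rm mle}$ for $m\le\sqrt p$ and $p\ge2$. To our knowledge, this range has not been enlarged since. They conjectured that the result extends to $p=1$, and asked whether $\delta_{U,0}$ dominates $X$ for all $(m,p)$. Their argument compares conditional risks for each value of $V$. Such a comparison cannot go beyond $m=\sqrt p$, because $\delta_{BU}$ then expands $X$ when $V$ is small.

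We prove the following.

**(i)** For all $p,k\ge1$, $\delta_{BU}$ dominates $\delta_{\rm mle}$ if and only if $m\le m_{\rm mle}$, and dominates $X$ if and only if $m\le m_{UB}$. The cutoffs are obtained by equating risks at $\theta=0$, and $\sqrt p<m_{\rm mle}<m_{UB}$ (Theorem 3.2).

**(ii)** We have $m_{UB}^2>2p-1+p(p-2)/k$. As $p\to\infty$, uniformly in $k$,
$$m_{UB}^2\sim 2p+\frac{p^2}{k},\qquad m_{\rm mle}^2\sim\frac1\gamma\Big(2p+\frac{p^2}{k}\Big),$$
where $\gamma>1$ solves $\gamma-1-\log\gamma=2(\log p)/k$ (Theorem 3.3). Neither the term $p^2/k$ nor the factor $\gamma$ appears when the variance is known.

**(iii)** $\delta_{U,l}$ dominates $X$ for every $m>0$ if and only if $l\ge2-p$ (Theorem 3.4).

Section 2 develops the required properties of the estimators. Section 3 contains the dominance results, and Section 4 concludes.

## 2. Preliminary results

Let $F(a,b,z)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{z^j}{j!}$. For $a,b>0$, put
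$$y_{a,b}(z)=2z\frac{d}{dz}\log F\big(\tfrac a2,\tfrac b2,\tfrac z2\big)=\frac{az}{b}\,\frac{F(\frac a2+1,\frac b2+1,\frac z2)}{F(\frac a2,\frac b2,\frac z2)}.$$
Kummer's differential equation gives
$$2z\,y_{a,b}'=az+(z+2-b)\,y_{a,b}-y_{a,b}^2.\tag{2.1}$$
The expansion $F(a,b,z)=\frac{\Gamma(b)}{\Gamma(a)}e^zz^{a-b}(1+O(1/z))$ as $z\to\infty$ (Abramowitz and Stegun, 1964, Chapter 13) shows that
$$y_{a,b}(z)-z\ \text{ is bounded on }[0,\infty).\tag{2.2}$$

We often use the covariance inequality: two increasing functions of one random variable have nonnegative covariance. It has the following standard consequence, which we call the *ratio rule*. If $a_j,b_j>0$ and $a_j/b_j$ is strictly increasing, then $\sum a_jz^j/\sum b_jz^j$ has a positive derivative for $z>0$.

### 2.1 The invariance structure and risk function

All estimators considered have the form $\delta_h=h(V)X$ with $h$ bounded. Their risk $R(\lambda,\delta_h)$ depends only on $\lambda$, so we take $\sigma=1$ in risk calculations. Let $\beta$ be the Beta$(p/2,k/2)$ density, and set
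$$F_i(z)=F\big(\tfrac n2+i,\tfrac p2,\tfrac z2\big)\quad(i=0,1),\qquad q=1-\frac{F_0}{F_1},\qquad y=y_{n,p}.$$
Comparing coefficients gives
$$q(z)=\frac zp\,\frac{F(\frac n2+1,\frac p2+1,\frac z2)}{F_1(z)},\qquad y=\frac{nq}{1-q}.\tag{2.3}$$
In particular, $0<q(z)<1$ for $z>0$. Define
$$h_\lambda(v)=q(\lambda^2v)/v.$$
The next lemma is an explicit form of the conditional risk decomposition of Kortbi and Marchand (2012).

**Lemma 2.1.** *We have $E_\lambda(\theta^\top X|V)=y(\lambda^2V)$ and $E_\lambda(\|X\|^2|V)=V\{n+y(\lambda^2V)\}$. Moreover,*
$$R(\lambda,\delta_h)=\lambda^2+ne^{-\lambda^2/2}\int_0^1(h^2-2hh_\lambda)\,F_1(\lambda^2v)\,v\beta(v)\,dv.\tag{2.4}$$

**Proof.** Represent $\|X\|^2$ as $\chi^2_{p+2J}$, with $J$ Poisson of mean $\lambda^2/2$. Given $J$, the variable $V$ is Beta$(p/2+J,k/2)$ and is independent of $\|X\|^2+S^2\sim\chi^2_{n+2J}$. Summing over $J$ shows that $V$ has density $e^{-\lambda^2/2}F_0(\lambda^2v)\beta(v)$ and that $E(2J|V)=y(\lambda^2V)$. The second conditional expectation follows.

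For bounded $\psi$, computing $\lambda\frac{d}{d\lambda}E_\lambda\psi(V)$ from the normal and Poisson representations gives
$$E[(\theta^\top X-\lambda^2)\psi(V)]=E[(2J-\lambda^2)\psi(V)].$$
This proves the first. Expanding the loss and using $(n+y)F_0=nF_1$ and $yF_0=nqF_1$ gives (2.4). ∎

### 2.2 Bayes estimators

Theorem 2.1 of Kortbi and Marchand (2012), written in the notation (2.3), states that
$$\delta_{BU}=h_m(V)X.$$
Put $w=z/q$ and $\eta=zq'/q$, so that $w(0+)=p$ and $\eta(0+)=1$. Substituting $y=nq/(1-q)$ in (2.1) yields
$$2\eta=w(1-q)-(p-2)-(k+2)q.\tag{2.5}$$
The next proof uses the qualitative analysis of Riccati equations. Segura (2024) reviews this method and gives related bounds for ratios of Kummer functions.

**Lemma 2.2.** *For all $p,k\ge1$, the following hold on $(0,\infty)$.*

**(a)** *$\frac{1-q}{2-q}<\eta<1-q$. In particular, $q$ and $w$ are strictly increasing.*

**(b)** *$z=cq+\frac{nq^2}{1-q}$, where $p-1<c=c(z)<p$. In particular, $q(z)\to1$ as $z\to\infty$.*

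**(c)** *$\eta$ is strictly decreasing.*

**Proof.** (a) The coefficient ratios of $F_1/F_0$ are $1+2j/n$, so $q'>0$ by the ratio rule. Those of
$$\frac{z(1-q)}{q}=\frac{pF_0(z)}{F(\frac n2+1,\frac p2+1,\frac z2)}$$
are $n(p+2j)/(n+2j)$, which also increase. Taking the logarithmic derivative gives $1-\eta/(1-q)>0$, which is the upper bound.

For the lower bound, let
$$f=\frac{z(1-q)}{q^2}+\Big\{\frac1{2-q}-\frac{p-1}q-(k+2)\Big\}=\frac2q\Big(\eta-\frac{1-q}{2-q}\Big),$$
where the second equality is (2.5). The term in braces has a positive derivative. The first term has logarithmic derivative $z^{-1}\{1-\eta(2-q)/(1-q)\}$, which vanishes wherever $f$ does. Hence $f'>0$ at every zero of $f$. Since $f>0$ near $0$, there can be no first zero.

(b) By (2.5), $c=w-nq/(1-q)=p-2+2\eta/(1-q)$. Now apply (a).

(c) Differentiating (2.5), with $zw'=w(1-\eta)$ and $zq'=q\eta$, gives
$$\Omega:=\frac{2z\eta'}{w}=1-q-\eta-(k+2)\frac{\eta q^2}{z}.$$
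At a zero of $\Omega$ we have $\eta'=0$, and therefore
$$z\Omega'=-\frac{q\eta}{w}\{w-(k+2)(1-2\eta)\}.$$
This is negative, because (b), the inequality $2n\ge k+2$, and (a) give in turn
$$w>\frac{nq}{1-q}>\frac{(k+2)q}{2-q}>(k+2)(1-2\eta).$$
So once $\Omega$ is negative, it stays negative. It is negative at points arbitrarily near $0$, since $\eta<1=\eta(0+)$. ∎

By (a), $h_m(v)=m^2/w(m^2v)$ decreases strictly in $v$, from $m^2/p$ at $v=0$ to $q(m^2)<1$ at $v=1$. It increases strictly in $m$. The next property allows risk comparisons to be reduced to the origin.

**Lemma 2.3.** *For $0<\lambda\le m$, the function*
$$L(v)=\Big(1-\frac{h_\lambda(v)}{h_m(v)}\Big)F_1(\lambda^2v)$$
*is nonnegative and nondecreasing on $[0,1]$.*

**Proof.** From $F_1=F_0/(1-q)$, (2.3) and (2.5), we get $2zF_1'/F_1=q(w+k+2)$. Let subscripts $1$ and $2$ on $q,w,\eta$ denote evaluation at $\lambda^2v$ and $m^2v$. Then $L\ge0$ because $q_1\le q_2$. Using (2.5) again,
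$$\frac{2vL'(v)}{F_1(\lambda^2v)}=\frac{q_1}{q_2}\big\{(q_2-q_1)(w_1+k+2)-2\eta_1+2\eta_2\big\}=\frac{q_1}{q_2}(1-q_2)(w_2-w_1)\ge0.\qquad∎$$

We turn to the fully uniform priors.

**Lemma 2.4.** *For $l<n$, we have $\delta_{U,l}=(1-g_l(V))X$, where $g_l$ is smooth on $[0,1]$ and takes values in $(0,1)$. It is nondecreasing in $v$ and nonincreasing in $l$. With $a=n-l+2$,*
$$2v(1-v)\frac{g_l'}{g_l}=\{a+y_{a,p+2}(m^2v)\}(1-v+vg_l)-a.\tag{2.6}$$

**Proof.** Put $\mu=\theta/\sigma$ and $t=1/\sigma$. The Bayes estimator is $E(t\mu|x,s)/E(t^2|x,s)$, and the posterior density on $\{\|\mu\|\le m,\ t>0\}$ is proportional to
$$t^{n-l-1}\exp\{-t^2(\|x\|^2+s^2)/2+t\mu^\top x-\|\mu\|^2/2\}.$$
Let $P_j=P(\chi^2_{p+2j}\le m^2)$. The Poisson representation of the noncentral chi-square law gives
$$(2\pi)^{-p/2}\int_{\|\mu\|\le m}e^{\mu^\top u-\|\mu\|^2/2}d\mu=\sum_{j\ge0}P_j\frac{(\|u\|^2/2)^j}{j!}.$$
Use this identity and its gradient at $u=tx$, and integrate term by term in $t$. The result is $g_l=\Phi/G$, where
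$$G(v)=\sum_{j\ge0}(a/2)_jP_j\frac{v^j}{j!},\qquad\Phi(v)=\sum_{j\ge0}(a/2)_j(P_j-P_{j+1})\frac{v^j}{j!}.$$

Since $P_j-P_{j+1}=e^{-m^2/2}(m^2/2)^{p/2+j}/\Gamma(p/2+j+1)$, the function $\Phi$ is a constant multiple of $F(\frac a2,\frac p2+1,\frac{m^2v}2)$. Also,
$$\frac{P_j}{P_j-P_{j+1}}=\sum_{i\ge0}\frac{(m^2/2)^i}{(p/2+j+1)_i}$$
decreases in $j$. Thus both series are entire, and $g_l(v)$ is the mean of the increasing sequence $1-P_{j+1}/P_j\in(0,1)$ under weights proportional to $(a/2)_jP_jv^j/j!$. These weights have an increasing likelihood ratio in both $v$ and $a$, which proves the monotonicity claims.

Comparing coefficients gives $2G'=a(G-\Phi)+2v(G-\Phi)'$. Since $2v\Phi'/\Phi=y_{a,p+2}(m^2v)$, this reads
$$2(1-v)G'/G=a-g_l\{a+y_{a,p+2}(m^2v)\}.$$
Now (2.6) follows from $g_l'/g_l=\Phi'/\Phi-G'/G$. ∎

**Lemma 2.5.** *For all $z\ge0$, $y(z)<p+y_{n+p,p+2}(z)$.*

**Proof.** Write $\tilde y=y_{n+p,p+2}$ and $d=p+\tilde y-y$. By (2.1),
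$$2zd'=(z-\tilde y-y)d+2(p-1)y\ge(z-\tilde y-y)d.$$
Since $d(0)=p>0$, multiplying by an integrating factor shows that $d$ stays positive. ∎

### 2.3 The maximum likelihood estimator

For $b\ge0$, the function
$$\Psi_b(H)=H+\frac{nH^2}{m^2-bH},\qquad 0<H<m^2/b,$$
is convex and increases from $0$ to $\infty$ (read $m^2/0=\infty$). Let $H_b(v)$ be the solution of $\Psi_b(H)=1/v$. It is strictly decreasing in $b$. The formula for the maximum likelihood estimator in Kortbi and Marchand (2012, Section 2.3) is
$$\delta_{\rm mle}=h_{\rm mle}(V)X,\qquad h_{\rm mle}=1\wedge H_0,\qquad H_0(v)=\frac{m^2}{2n}\Big(\sqrt{1+\frac{4n}{m^2v}}-1\Big).$$
Note that $h_{\rm mle}(v)<1$ exactly when $v>m^2/(m^2+n)$. Rearranging $\Psi_0(H_0)=\Psi_b(H_b)$ gives
$$H_0-H_b=\frac{nbH_b^3}{(m^2-bH_b)\{m^2+n(H_0+H_b)\}}.\tag{2.7}$$

**Lemma 2.6.** *For all $m>0$, $p,k\ge1$ and $v\in(0,1)$:*

**(a)** *$H_p<h_m<H_{p-1}\le H_0$. Consequently, $h_{\rm mle}-h_m$ has the sign of $1-h_m$.*

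**(b)** *$h_{\rm mle}(v)/h_m(v)$ is strictly decreasing in $m$.*

**Proof.** (a) At $z=m^2v$, Lemma 2.2(b) says that $h_m(v)=H_c(v)$ for some $c\in(p-1,p)$.

(b) Write $vH_0(v)=Q(m^2v)$, where $Q(z)\in(0,1)$ solves $z=nQ^2/(1-Q)$. By (a), $Q>q$. Lemma 2.2(a) then gives
$$\frac{zQ'}Q=\frac{1-Q}{2-Q}<\frac{1-q}{2-q}<\frac{zq'}q.$$
Thus $Q/q$ is strictly decreasing. The ratio $h_{\rm mle}/h_m$ is the minimum of $1/h_m(v)$ and $(Q/q)(m^2v)$, and both decrease strictly in $m$. ∎

## 3. Dominance results

We begin with a criterion that applies to a whole class of competitors.

**Theorem 3.1.** *Let $h\ge0$ be bounded and not almost everywhere equal to $h_m$. Suppose that, for some $v_0\in[0,1]$, $h\le h_m$ on $(0,v_0)$ and $h\ge h_m$ on $(v_0,1)$. Then $\delta_{BU}$ dominates $\delta_h$ if and only if $R(0,\delta_{BU})\le R(0,\delta_h)$. In that case the improvement is strict for every $\lambda\in(0,m]$.*

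**Proof.** Necessity is clear. Let $\Delta(\lambda)=R(\lambda,\delta_h)-R(\lambda,\delta_{BU})$ and $0<\lambda\le m$. Insert in (2.4) the identity
$$h^2-h_m^2-2h_\lambda(h-h_m)=\Big(1-\frac{h_\lambda}{h_m}\Big)(h^2-h_m^2)+\frac{h_\lambda}{h_m}(h-h_m)^2.$$
The last term has a positive integral. By Lemma 2.3, $\{L(v)-L(v_0)\}(h^2-h_m^2)\ge0$. Hence
$$e^{\lambda^2/2}\Delta(\lambda)>n\int_0^1L\,(h^2-h_m^2)\,v\beta\,dv\ge L(v_0)\,\Delta(0).$$
Since $L(v_0)\ge0$, the result follows. ∎

Below, $E_0$ denotes expectation for $V\sim$ Beta$(p/2,k/2)$. By (2.4), $R(0,\delta_h)=nE_0[Vh^2]$.

**Theorem 3.2.** *Let $p,k\ge1$. The equations in $m>0$*
$$E_0[Vh_m^2]=\frac pn\qquad\text{and}\qquad E_0[Vh_m^2]=E_0[Vh_{\rm mle}^2]$$
*have unique roots, denoted $m_{UB}$ and $m_{\rm mle}$ respectively, and $\sqrt p<m_{\rm mle}<m_{UB}$. Moreover:*

**(a)** *$\delta_{BU}$ dominates $X$ if and only if $m\le m_{UB}$;*

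**(b)** *$\delta_{BU}$ dominates $\delta_{\rm mle}$ if and only if $m\le m_{\rm mle}$.*

**Proof.** Since $h_m$ is strictly decreasing, Theorem 3.1 applies to $h\equiv1$. By Lemma 2.6(a), it also applies to $h_{\rm mle}$. It remains to compare risks at $\lambda=0$. These are continuous in $m$ by dominated convergence.

(a) By Lemma 2.2, $R(0,\delta_{BU})=nE_0[q^2(m^2V)/V]$ increases strictly with $m$, from $0$ to $nE_0[1/V]>p$. The risk of $X$ is $p$.

(b) Put $r_m=h_{\rm mle}/h_m$ and
$$D(m)=R(0,\delta_{\rm mle})-R(0,\delta_{BU})=nE_0[(r_m^2-1)Vh_m^2].$$
If $m\le\sqrt p$, then $h_m<1$ on $(0,1)$, so $D(m)>0$ by Lemma 2.6(a). Also $D(m_{UB})<0$, because $R(0,\delta_{\rm mle})<p$. It therefore suffices to show that $D(m)\le0$ implies $D(\tilde m)<0$ for all $\tilde m>m$.

The function $\omega=(h_{\tilde m}/h_m)^2$ is decreasing, because
$$v\omega'/\omega=2\{\eta(\tilde m^2v)-\eta(m^2v)\}<0$$
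by Lemma 2.2(c). Let $v_0$ be the point where $r_m-1$ changes from negative to positive. Lemma 2.6(b) gives
$$D(\tilde m)<nE_0[(r_m^2-1)\,\omega\,Vh_m^2]\le\omega(v_0)D(m)\le0.\qquad∎$$

**Remark 3.1.** The case $p=1$ proves the conjecture of Kortbi and Marchand. Lemma 2.6(a) also removes their restrictions on $(m,p,k)$ from two other statements. Wherever $h_{\rm mle}<1$, we have $h_\lambda\le h_m<h_{\rm mle}<1$. So, by (2.4), $\delta_{\rm mle}$ always dominates $X$, and it is always dominated by $(h_{\rm mle}\wedge h_m)(V)X$.

We next determine the size of the cutoffs. Let $I(t)=t-1-\log t$.

**Theorem 3.3.** **(a)** *We have*
$$2p-1+\frac{p(p-2)}k<m_{UB}^2<2p+\frac{p^2}k+\frac p{p-2}.$$
*The lower bound holds for all $p,k\ge1$, and the upper bound for $p\ge3$, $k\ge1$.*

**(b)** *For $p\ge2$, let $\gamma>1$ solve $I(\gamma)=2(\log p)/k$. Then*
$$\lim_{p\to\infty}\ \sup_{k\ge1}\left|\frac{\gamma\,m_{\rm mle}^2}{2p+p^2/k}-1\right|=0.$$

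**Proof of (a).** Take $m=m_{UB}$, and write $h=h_m(V)$ and $q=q(m^2V)=Vh$. Then $E_0[Vh^2]=E_0V=p/n$. Lemma 2.2(b) reads
$$m^2=ch+\frac{nVh^2}{1-q},\qquad p-1<c<p.\tag{3.1}$$
As $h$ decreases and $q$ increases in $V$, the covariance inequality, used twice, gives
$$E_0V=E_0[qh]\le E_0q\,E_0h\le E_0V\,(E_0h)^2.$$
So $E_0h\ge1$. Let $E^*[\,\cdot\,]=(n/p)E_0[Vh^2\,\cdot\,]$, which is expectation under a probability measure. By (3.1) and Jensen's inequality,
$$m^2>p-1+\frac p{1-E^*q}.$$
The lower bound follows once we show $E^*q\ge(p-2)/(n-2)$. This is trivial for $p\le2$, and when $n=2$ the bound follows directly from $E^*q>0$. For $p\ge3$, we have $E_0V^{-1}=(n-2)/(p-2)$, and Hölder's inequality gives $p/n\le(E_0[V^2h^3])^{2/3}(E_0V^{-1})^{1/3}$. Therefore
$$E^*q=\frac npE_0[V^2h^3]\ge\sqrt{\frac{p(p-2)}{n(n-2)}}\ge\frac{p-2}{n-2}.$$

For the upper bound, (3.1) gives $m^2(1-q)<ph+kVh^2$. By the Cauchy–Schwarz inequality, $E_0q\le p/n$ and
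$$E_0h\le\sqrt{\frac{p(n-2)}{n(p-2)}}\le1+\frac k{n(p-2)}.$$
Taking expectations yields
$$\frac kn\,m^2<p+\frac{pk}{n(p-2)}+\frac{pk}n,$$
which is the claim.

**Proof of (b).** It suffices to treat sequences $(p,k)$ with $p\to\infty$ of the following two kinds, since every sequence has such a subsequence. Put $\xi=k\gamma$.

- *Case I:* $k/\log p\to\infty$. Then $\gamma\to1$.
- *Case II:* $k=O(\log p)$. Then $\gamma$ is bounded away from $1$. Also $2\log p\le\xi=O(\log p)$, because $\gamma/2-\log2\le I(\gamma)\le\gamma$.

The ratio of $p+np/\xi$ to $(2p+p^2/k)/\gamma$ lies between $1$ and $1+\min\{\gamma-1,\xi/p\}$. So in both cases we must show that $m_{\rm mle}^2\sim p+np/\xi$. Inequalities below are asserted for large $p$. The letter $C$ denotes positive constants that may depend on $\varepsilon$.

Since $(n/p)v\beta(v)$ is the Beta$(p/2+1,k/2)$ density, we now give $V$ that law. Then $Y=1/V-1$ is distributed as $W_1/W_2$, with independent $W_1\sim\chi^2_k$ and $W_2\sim\chi^2_{p+2}$. By Lemma 2.6(a),
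$$D(m)/p=D_+-D_-,\qquad D_+=E(h_{\rm mle}^2-h_m^2)_+,\qquad D_-=E(h_m^2-1)_+.$$

For fixed $s>s'>1$, Chernoff's bound gives
$$P(Y>s\xi/p)\le e^{-kI(s'\gamma)/2}+P(W_2<s'p/s)=O(p^{-s'}).\tag{3.2}$$
Indeed, $I(t)/t$ increases on $[1,\infty)$, so $I(s'\gamma)\ge s'I(\gamma)$, and the last probability is exponentially small in $p$. In Case I the bound is smaller than every power of $p$, because $I(s'\gamma)\ge I(s')>0$.

*Lower bound.* Fix $\varepsilon\in(0,1/2)$, and set
$$b=p-1,\qquad u=(1+2\varepsilon)\xi/p,\qquad m^2=b+n/u.$$
Then $\Psi_b(1)=1+u$, $u\ge1/p$, $m^2\le3p^2$ and $bu/n\le3$. Consider the event
$$u/4-1/2\le Y\le(1+\varepsilon)\xi/p.$$
Its probability tends to one. In Case I this holds because $pY/\xi\to1$ in probability. In Case II it follows from $u\to0$ and (3.2).

On this event $\Psi_b(1/2)\le1/2+u/4\le1+Y<\Psi_b(1)$, so $1/2\le H_b<1$. By convexity and $\Psi_b'(1)=1+2u+bu^2/n\le1+5u$,
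$$1-H_b\ge\frac{u-Y}{1+5u}\ge\frac{\varepsilon u}{2(1+5u)}\ge\frac{\varepsilon}{2(p+5)}.$$
If moreover $H_0\le1$, then (2.7) gives
$$H_0-H_b\ge\frac{nb}{8m^2(m^2+2n)}\ge\frac{p-1}{24p^2(3p+2)}.$$
Thus $h_{\rm mle}-H_b\ge Cp^{-2}$ on the event. Since $h_m<H_b$ and $H_b\ge1/2$, we get $D_+\ge Cp^{-2}$.

Next, $h_m>1$ forces $H_b>1$, that is, $Y>u$. We also always have $h_m\le1+Y$ and $h_m\le m^2/p\le3p$. In Case I, therefore, $D_-\le9p^2P(Y>u)=o(p^{-2})$. In Case II, we split at $Y=6\xi/p\le1$ and use (3.2):
$$D_-\le\frac{18\xi}pP(Y>u)+9p^2P(Y>6\xi/p)=O(p^{-2-\varepsilon}\log p)+O(p^{-3}).$$
In both cases $D(m)>0$, and so
$$m_{\rm mle}^2>p-1+\frac{np}{(1+2\varepsilon)\xi}.$$

*Upper bound.* In Case I it follows from $m_{\rm mle}<m_{UB}$ and part (a). In Case II, fix $\varepsilon\in(0,1/4)$ so small that $(1-\varepsilon)\gamma\ge1$ along the sequence. Now set
$$u=(1-3\varepsilon)\xi/p,\qquad m^2=p+n/u.$$
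Wherever $h_{\rm mle}>h_m$, we have $H_p<h_m<1$. There (2.7) gives
$$h_{\rm mle}^2-h_m^2\le2(H_0-H_p)\le\frac{2np}{(m^2-p)^2}\le2u^2.$$
Hence $D_+=O(p^{-2}\log^2p)$.

On the other hand, $\Psi_p(1+1/p)=1+u+O(1/p)$ and $\xi\to\infty$. So $Y>(1-2\varepsilon)\xi/p$ implies $h_m>H_p>1+1/p$. As $W_2$ is independent of $W_1$ and $W_2/p\to1$ in probability,
$$D_-\ge p^{-1}P\{W_1>(1-\varepsilon)\xi\}.$$
For $t\in[k,\xi]$, the density of $W_1$ is
$$\frac{(k/2)^{k/2}e^{-k/2}}{\Gamma(k/2)}\,\frac{e^{-kI(t/k)/2}}t\ \ge\ C\,\frac{p^{-t/\xi}}{\xi},$$
by Stirling's formula and the monotonicity of $I(t)/t$. Integrating over $[(1-\varepsilon)\xi,(1-\varepsilon/2)\xi]$ gives $D_-\ge Cp^{-2+\varepsilon/2}$. Thus $D(m)<0$, and
$$m_{\rm mle}^2<p+\frac{np}{(1-3\varepsilon)\xi}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Example 3.1.** For $(p,k)=(20,5)$, the earlier condition for improving on $X$ was $m^2\le20$. Part (a) places the exact cutoff for $m^2$ between $111$ and $122$.

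For improving on $\delta_{\rm mle}$, part (b) gives the following regimes as $p\to\infty$.

| Degrees of freedom | Asymptotic value of $m_{\rm mle}$ |
|---|---|
| $k/p\to\infty$ | $\sqrt{2p}$ |
| $k/p\to\alpha\in(0,\infty)$ | $\sqrt{(2+1/\alpha)p}$ |
| $\log p\ll k\ll p$ | $p/\sqrt k$ |
| $k\ll\log p$ | $p/\sqrt{2\log p}$ |

The first line agrees with the known variance result of Fourdrinier and Marchand (2010).

Beyond $m_{UB}$, a different prior is needed even to improve on $X$. The last theorem provides one for every $m$. Its proof borrows Hartigan's (2004) device of applying Stein's identity to only half of the cross term. The passage from one estimator to all monotone estimators that shrink less follows the idea of Kubokawa (1994, 2005); see Marchand and Payandeh Najafabadi (2010) for a multivariate version with known scale.

**Theorem 3.4.** *Let $p,k\ge1$ and $l<n$. If $l\ge2-p$, then $R(\lambda,\delta_{U,l})<p$ for all $m>0$ and $\lambda\in[0,m]$, so $\delta_{U,l}$ dominates $X$. If $l<2-p$, then $R(m,\delta_{U,l})>p$ for all sufficiently large $m$.*

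**Proof.** Fix $\lambda\le m$. By Lemma 2.1,
$$A(v):=E(\|X\|^2|V=v)=v\{n+y(\lambda^2v)\},$$
$$B(v):=E(X^\top(X-\theta)|V=v)=n-(1-v)\{n+y(\lambda^2v)\}.$$
For $\psi\in C^1[0,1]$, the divergence in $x$ of $\psi(v)x$ is $\mathcal D\psi=p\psi+2v(1-v)\psi'$. Stein's identity and an expansion of the loss give
$$E[B\psi]=E[\mathcal D\psi],\qquad p-R(\lambda,\delta_{1-\psi})=E[2B\psi-A\psi^2].\tag{3.3}$$
With $a=n-l+2$, equation (2.6) yields
$$\mathcal Dg_l+Bg_l-Ag_l^2=g_l\Big[p+l-2+(1-v+vg_l)\big\{2-l+y_{a,p+2}(m^2v)-y(\lambda^2v)\big\}\Big].\tag{3.4}$$
By (3.3), the expectation of (3.4) is $p-R(\lambda,\delta_{U,l})$.

Let $g_*=g_{2-p}$, which is defined because $2-p<n$. For this index, $a=n+p$. Since $y$ is increasing, Lemma 2.5 shows that (3.4) is positive:
$$Ag_*^2<\mathcal Dg_*+Bg_*.$$
Now take $l\ge2-p$, $g=g_l$ and $\tau=g/g_*$. Lemma 2.4 gives $0<\tau\le1$ and $\mathcal Dg\ge0$. Multiply the last inequality by $\tau^2$ and apply (3.3) to $\psi=g^2/g_*$, for which $\mathcal D\psi=2\tau\mathcal Dg-\tau^2\mathcal Dg_*$. We obtain
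$$E[Ag^2]<E[\tau^2\mathcal Dg_*+B\psi]=2E[\tau\mathcal Dg]\le2E[\mathcal Dg]=2E[Bg].$$
By (3.3), $R(\lambda,\delta_{U,l})<p$.

Finally, take $l<2-p$ and $\lambda=m$. By (2.2), the term in braces in (3.4) is at most a constant $C>0$ that does not depend on $m$ or $v$. Since $g_l$ is nondecreasing, the covariance inequality gives
$$p-R(m,\delta_{U,l})\le E[g_l]\,\big[p+l-2+C\{E(1-V)+g_l(1)\}\big].$$
As $\lambda=m\to\infty$, $E(1-V)\to0$. By (2.6) at $v=1$, also $g_l(1)=a/\{a+y_{a,p+2}(m^2)\}\to0$. The right side is therefore eventually negative. ∎

**Remark 3.2.** Theorem 3.4 answers the question of Kortbi and Marchand: $\delta_{U,0}$ dominates $X$ for all $m$ exactly when $p\ge2$.

They also describe $l=0$ as the truncation of $d\theta\,d\sigma/\sigma$ to $\Theta(m)$. The uniform density on the ball carries a factor $\sigma^{-p}$, so that truncation is the prior with $l=p$. Under this reading, the answer is affirmative for every $p\ge1$. Kubokawa's univariate result, which they quote for $l\ge0$, agrees with Theorem 3.4 when the index is counted from the truncated prior.

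## 4. Concluding Remarks

The range of $m$ on which $\delta_{BU}$ dominates either benchmark is now known exactly, for every dimension and every number of degrees of freedom. For a given $(m,p,k)$, dominance is decided by the sign of one integral against a Beta density. When $k$ is small relative to $p$, the range is of larger order than in the known variance problem.

For $m>m_{\rm mle}$, the fully uniform estimators with $l\ge2-p$ still dominate $X$, and the truncation in Remark 3.1 still dominates $\delta_{\rm mle}$. We have not found an explicit Bayes estimator that dominates $\delta_{\rm mle}$ throughout that range. The minimaxity of $\delta_{BU}$ for small $m$ is also not addressed here.

## References

Abramowitz, M. and Stegun, I. (1964). *Handbook of Mathematical Functions.* National Bureau of Standards, Washington.

Fourdrinier, D. and Marchand, É. (2010). On Bayes estimators with uniform priors on spheres and their comparative performance with maximum likelihood estimators for estimating bounded multivariate normal means. *Journal of Multivariate Analysis*, **101**, 1390–1399.

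Hartigan, J. (2004). Uniform priors on convex sets improve risk. *Statistics & Probability Letters*, **67**, 285–288.

Kortbi, O. and Marchand, É. (2012). Estimation of a multivariate normal mean with a bounded signal to noise ratio. arXiv:1204.6054.

Kubokawa, T. (1994). A unified approach to improving equivariant estimators. *Annals of Statistics*, **22**, 290–299.

Kubokawa, T. (2005). Estimation of a mean of a normal distribution with a bounded coefficient of variation. *Sankhyā*, **67**, 499–525.

Marchand, É. and Payandeh Najafabadi, A. T. (2010). Improving on minimum risk equivariant and linear minimax estimators of bounded multivariate location parameters. *REVSTAT*, **8**, 125–138.

Marchand, É. and Perron, F. (2001). Improving on the MLE of a bounded normal mean. *Annals of Statistics*, **29**, 1078–1093.

Segura, J. (2024). On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573.
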